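\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\begin{document}

\title{The Sparsity Threshold for SAT Solvers on Random Equations over $\F$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $k$ be fixed, and consider $n$ equations over $\F$ in $n$ variables, each given by a uniformly random polynomial in $k$ randomly chosen variables. SAT solvers have been observed to behave sub-exponentially on such systems, and Horak and Semaev set out to explain why. We show that the average complexity has a threshold between $k=4$ and $k=5$. For $k\le4$, backtracking with propagation of the values forced by single equations lists all solutions in expected linear time, and its expected number of guesses tends to $1$. For every $k\ge5$, the expected length of a shortest resolution refutation is exponential in $n$, for every encoding of the individual equations by clauses without auxiliary variables. Hence every resolution-based solver needs exponential expected time on these encodings. The bounds on guesses and on refutations remain true for almost every fixed hypergraph of variable sets. For each $k$ we also find the exact exponent of the backtracking algorithm.
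\end{abstract}

\section{Introduction}

Let $X=\{x_1,\ldots,x_n\}$ be a set of variables over $\F$, and let $X_1,\ldots,X_m$ be $k$-subsets of $X$, not necessarily distinct. They form a hypergraph $\cX$ on $X$. For each $i$, let $f_i$ be a Boolean polynomial in the variables $X_i$. Throughout, $k$ is fixed, $n$ tends to infinity, and implied constants may depend on $k$.

\subsection{Problem}

We study the work that a SAT solver needs for the $k$-sparse system
\begin{equation}
f_1(X_1)=0,\ \ldots,\ f_m(X_m)=0. \label{system}
\end{equation}
The polynomials are always chosen uniformly and independently. Unless $\cX$ is said to be fixed, the sets $X_i$ are also uniform and independent. A property holds for \emph{almost every} $\cX$ if its probability under this choice tends to $1$. Our main case is $m=n$, where the expected number of solutions is $1$.

The question is whether the expected running time is sub-exponential. For $m=n$ we answer it for every $k$. If $k\le4$, the basic DPLL procedure \cite{DLL} runs in expected linear time, provided it propagates all values forced by single equations. If $k\ge5$, every solver based on resolution needs exponential expected time, provided the equations are encoded one by one without auxiliary variables.

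\subsection{Motivation}

Semaev \cite{S13} observed sub-exponential behavior of MiniSat on random systems \eqref{system}. Horak and Semaev \cite{HS} proposed an explanation. Sparse systems are inconsistent with very high probability, so a solver should meet a contradiction soon after it starts guessing. This led them to estimate the consistency probability $q(\cX)$ for a fixed hypergraph.

For every fixed $k$, the probability $q(\cX)$ is exponentially small in $m$. Indeed, almost every large system contains an equation with no root at all. The average running time is therefore decided by rare systems, and it depends on a comparison of two exponential rates. One is the rate at which systems without a short contradiction become rare. The other is the rate at which they become hard. We show that the first rate prevails for $k\le4$, which confirms the explanation of \cite{HS} in this range. For $k\ge5$ the second rate prevails.

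\subsection{Algorithms for sparse equations}

Systems \eqref{system} model ciphers built from small components. Their average complexity was studied through the Gluing and Agreeing-Gluing algorithms \cite{S08,S09,S13}. For $m=n$ and $k=3,4,5,6$, the bounds on the expected time in \cite{S13} are about
\[
1.029^n,\qquad 1.107^n,\qquad 1.182^n,\qquad 1.239^n .
\]
Exponential bounds for an arbitrary fixed hypergraph with $k=3$ are given in \cite{HT,S16}.

It was conjectured in \cite{S13} that some algorithm has sub-exponential expected time for every fixed $k$. The recent preprints \cite{Ant,OAI} give algorithms for $k$-SAT with worst-case time $2^{o(n)}$; see \cite{MIT} for an account. Granting these, the conjecture over $\F$ follows. For $m=n$, consistency can then even be decided in expected linear time, by calling such an algorithm only when every equation has a root. This does not tell us how DPLL or clause-learning solvers behave, and our lower bound shows that they cannot match those algorithms when $k\ge5$. We make no use of \cite{Ant,OAI}.

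\subsection{Sparse equations and random $k$-SAT}

The expected size of a DPLL tree for random $k$-SAT was computed by M\'ejean, Morel and Reynaud \cite{MMR} for $k=3$ and by Monasson \cite{Mon} in general. Monasson follows a single branch, as in Knuth \cite{Knuth} and Chao and Franco \cite{CF}, and gives each pending unit clause the weight $1/2$. We use these ideas in Section \ref{tree}. The clauses coming from one equation are strongly dependent, and we handle them by a coupling that is precise enough to give the limit of the expected number of guesses.

Exponential lower bounds for resolution on random formulas go back to Chv\'atal and Szemer\'edi \cite{CS}. We borrow random restrictions from Beame and Pitassi \cite{BP}, the subadditive measure on clauses from \cite{BP,BW}, and the counting of subformulas with few pure literals from Achlioptas, Beame and Molloy \cite{ABM}. For random constraint satisfaction problems see \cite{GC,MS}. These bounds hold with probability tending to $1$, and no such bound is true for \eqref{system}. We have to prove hardness on an exponentially rare event, with a larger exponent than that of its probability. The size--width relation of \cite{BW} squares the relative width, which is too costly for our estimates at $k=5$. We replace it by a greedy restriction that never creates a short contradiction (Lemma \ref{restriction}).

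\section{Bounds on average complexity}

We first fix the two measures of complexity and record two estimates of $q(\cX)$. Then we state the main results.

\subsection{Auxiliary results}

The \emph{search tree} of \eqref{system} has partial assignments as its nodes. Its root is the empty assignment. A node $\sigma$ is treated by the first applicable rule.

\begin{enumerate}
\item If some $f_i$ has no root agreeing with $\sigma$, then $\sigma$ is a leaf.
\item If $\sigma$ assigns all variables, it is a leaf and is output as a solution.
\item If an unassigned $x\in X_i$ has the same value $b$ in all roots of $f_i$ agreeing with $\sigma$, then $x$ is \emph{forced}. The node has one child, obtained by setting $x=b$ for one such variable.
\item Otherwise $\sigma$ is a \emph{guess}. It has two children, obtained by giving both values to the first unassigned variable.
\end{enumerate}

An \emph{axiom} is a clause in the variables of some $X_i$ that is implied by $f_i=0$. The procedure above is DPLL with unit propagation, applied to the set of all axioms and run until all solutions are listed. Let $D$ be the number of guesses. As usual for unit propagation, $D$ does not depend on the order in which forced variables are treated. The tree has $D+1$ leaves. With occurrence lists and a queue of forced variables, it is traversed in $O((D+1)(n+m))$ word operations.

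We view clauses as sets of literals. A \emph{resolution refutation} is a sequence of clauses ending with the empty clause. Each of them is an axiom or has the form $(C_1\setminus\{\ell\})\cup(C_2\setminus\{\bar\ell\})$ for earlier clauses $C_1\ni\ell$ and $C_2\ni\bar\ell$. Let $R$ be the least length of a refutation, and put $R=0$ if \eqref{system} is consistent.

We write $D(\cX)$ and $R(\cX)$ for the expectations of $D$ and $R$ when $\cX$ is fixed. The set of solutions is denoted by $S$.

\begin{proposition}\label{consistent}
Let $m=n$.
\begin{enumerate}
\item For every fixed $\cX$ we have $\E|S|=1$ and $q(\cX)\le(1-2^{-2^k})^n$.
\item For large $n$ we have $\E\,q(\cX)\le e^{-\delta_kn}$, where $\delta_k=e^{-2k}/(3k^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each vector is a root of $f_i$ with probability $1/2$, independently of the others. This gives the first statement, as in \cite{HS}.

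Let $Y$ be the number of variables lying in no $X_i$. A consistent system has at least $2^Y$ solutions, so $q(\cX)\le2^{-Y}$. We have $\E Y=(e^{-k}+o(1))n$, and changing one $X_i$ changes $Y$ by at most $k$. The bounded differences inequality \cite{McD} gives $\Prob(Y\le\E Y-\lambda)\le\exp(-2\lambda^2/(k^2n))$. Splitting at $Y=e^{-k}n/2$, we get
\[
\E\,q(\cX)\le 2^{-e^{-k}n/2}+\exp\left(-(1+o(1))\frac{e^{-2k}n}{2k^2}\right),
\]
which implies the second statement.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{main}
Let $k$ be fixed and $m=n$.
\begin{enumerate}
\item[(a)] If $k\le4$, then $\E D=1+o(1)$, so all solutions are listed in expected time $O(n)$. Moreover, $D(\cX)=1+o(1)$ for almost every $\cX$.
\item[(b)] If $k\ge5$, then $R(\cX)\ge2^{cn}$ for almost every $\cX$, where $c=10^{-8}$. In particular, $\E R=2^{\Omega(n)}$.
\end{enumerate}
\end{theorem}

\textbf{Remark 1.} On an inconsistent formula, a run of $T$ steps of a DPLL or clause-learning solver yields a resolution refutation of length $Tn^{O(1)}$ \cite{BKS}. Thus (b) bounds the expected time of these solvers on any set of axioms encoding \eqref{system}, whatever their rules for branching and restarts. It does not cover auxiliary variables or reasoning outside resolution. The constant $c$ has not been optimized.

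\medskip
For the search tree itself we can find the exponent. Put
\[
\alpha_0=\frac12,\qquad \alpha_u=\sum_{i=0}^u(-1)^i\binom ui2^{2^{u-i}-2^u}\quad(u\ge1).
\]
The values $\alpha_0,\ldots,\alpha_4$ are $\frac12,\frac12,\frac58,\frac{109}{128},\frac{32297}{32768}$. Further, let
\[
\Phi_k(x)=\sum_{u=0}^k\binom ku\alpha_u(1-x)^ux^{k-u},\qquad \gamma_k=\max_{0\le x\le1}2^x\Phi_k(x).
\]

\begin{theorem}\label{exponent}
Let $k$ be fixed and $m=n$. Then $\Omega(\gamma_k^n)\le\E D+1\le O(n\gamma_k^n)$.
\end{theorem}

\textbf{Remark 2.} We have $\gamma_k=1$ for $k\le4$, and numerically $\gamma_5\approx1.089$ and $\gamma_6\approx1.165$. So plain DPLL improves on all four bounds quoted from \cite{S13}.

\section{Average size of the search tree}\label{tree}

In this section we prove Theorem \ref{exponent} and Theorem \ref{main}(a).

\subsection{Preliminaries}

Order each $X_i$ uniformly at random, and call the positions $1,\ldots,k$ the \emph{slots} of equation $i$. The roots of $f_i$ then form a uniformly random set $V_i\subseteq\F^k$, independent of the variables in the slots. In rule 3 we take the first forced slot of the first equation that has one.

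A set $I$ of slots of equation $i$ is \emph{admissible} if, for every slot $j$, some vector of $V_i$ vanishes on $I\cup\{j\}$. Subsets of an admissible set are admissible. If $|I|=k-u$, the vectors of $V_i$ vanishing on $I$ form a uniformly random subset of $\F^u$. By inclusion--exclusion, $I$ is admissible with probability $\alpha_u$.

A \emph{random list} consists of $n$ cells, of which $k$, in uniformly random distinct positions, are labelled by the slots. Let $H(t)$ be the set of labels in the first $t$ cells, with $H(t)=\emptyset$ for $t\le0$. Let $\varphi_t$ be the probability that $H(t)$ is admissible for an independent random equation. Sampling $k$ positions with and without replacement differ by $O(1/n)$ in total variation. Hence, uniformly for $0\le t\le n$,
\begin{equation}
\varphi_t=\Phi_k(t/n)+O(1/n),\qquad \varphi_{t-k}=\Phi_k(t/n)+O(1/n). \label{phi}
\end{equation}

A vector $a\in\F^n$ is \emph{compatible} with a node $\sigma$ if $a$ extends $\sigma$ and, for every $i$ and every $x\in X_i$, some root of $f_i$ agrees with $\sigma$ and gives $x$ the value $a(x)$. Let $P_t$ be the probability that the zero vector is compatible with a node of depth $t$.

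\begin{lemma}\label{coupling}
For $0\le t\le n$ we have $\varphi_t^m\le P_t\le\varphi_{t-k}^m$.
\end{lemma}

\begin{proof}
Fix $V_1,\ldots,V_m$. Follow the branch on which every variable receives the value $0$, and let $I_i(t)$ be the set of slots of equation $i$ assigned at depth $t$. Stop when some $I_i(t)$ is not admissible. As long as all these sets are admissible, rule 1 does not apply and every forced value is $0$, so the branch continues. Thus the event defining $P_t$ is that the process reaches depth $t$ with all $I_i(t)$ admissible.

Call a step \emph{special} for $i$ if rule 3 is applied to a slot of equation $i$, and \emph{ordinary} for $i$ otherwise. The sets $I_1(t),\ldots,I_m(t)$ determine which slot, if any, is used. Condition on the variables assigned so far and on the slots they occupy. The open slots of each equation then hold uniformly random distinct unassigned variables, independently for different equations. In a special step, $I_i$ gains the forced slot. In an ordinary step, the next variable is independent of equation $i$. So $I_i$ gains at most one slot, each open slot with probability $1/(n-t)$. This happens independently for all equations for which the step is ordinary.

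The same process can be generated from $m$ independent random lists. At each step delete one cell from every list. If the step is special for $i$, delete from list $i$ the cell labelled by the forced slot. Otherwise delete its first remaining cell. Let $I_i(t)$ be the set of labels deleted from list $i$. Given the history of these sets, the remaining lists are independent and uniformly arranged. Hence the transition probabilities are those found above. Write $H_i(t)$ for the set $H(t)$ of the original list $i$.

At most $k$ steps are special for $i$, and after $u$ ordinary steps the first $u$ cells are gone. So $H_i(t-k)\subseteq I_i(t)$. Therefore the event defining $P_t$ implies that all $H_i(t-k)$ are admissible.

Conversely, suppose that all $H_i(t)$ are admissible. We claim that the process reaches every depth $t'\le t$, and that each vector of $V_i$ vanishing on $H_i(t)$ vanishes on $I_i(t')$. The latter property makes $I_i(t')$ admissible. The claim follows by induction on $t'$. An ordinary step among the first $t$ steps deletes one of the first $t$ cells. A special step adds a slot that is $0$ in all vectors of $V_i$ vanishing on the current set $I_i$.

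It remains to average over $V_1,\ldots,V_m$, noting that the $m$ pairs consisting of $V_i$ and list $i$ are independent.
\end{proof}

\begin{lemma}\label{sandwich}
For all $n\ge k$ and all $m$,
\[
\max_{0\le t\le n}2^t\varphi_t^m-1\ \le\ \E D\ \le\ \sum_{t=0}^{n-1}2^t\varphi_{t-k}^m .
\]
\end{lemma}

\begin{proof}
Let $W_t$ be the number of vectors compatible with a node of depth $t$. Translating the variables by a fixed vector preserves the distribution of the system and translates its search tree. So $\E W_t=2^nP_t$.

Each node of depth $t$ has $2^{n-t}$ extensions, and different nodes of this depth have no common extension. There are at most $D+1$ such nodes. If $D_t$ of them are guesses, then
\[
2^{n-t}D_t\le W_t\le2^{n-t}(D+1),
\]
because all extensions of a guess are compatible with it. Now take expectations and apply Lemma \ref{coupling}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exponent}]
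We have $\Phi_k\ge1/2$. By \eqref{phi}, both $2^t\varphi_t^n$ and $2^t\varphi_{t-k}^n$ are within constant factors of $(2^{t/n}\Phi_k(t/n))^n$. The maximum of $2^{t/n}\Phi_k(t/n)$ over $t$ is $\gamma_k-O(1/n)$. The result follows from Lemma \ref{sandwich}.
\end{proof}

\subsection{$4$-sparse systems of equations}

\begin{lemma}\label{four}
If $k\le4$ and $0\le x\le1$, then $2^x\Phi_k(x)\le1-(1-x)/500$.
\end{lemma}

\begin{proof}
Put $y=1-x$. The value $\Phi_k(x)$ is the mean of $\alpha_u$ for a binomial variable $u$ with parameters $k,y$. Since $\alpha_0\le\cdots\le\alpha_4$, we get
\[
\Phi_k(x)\le\Phi_4(x)\le0.986y^4+3.41xy^3+3.75x^2y^2+2x^3y+0.5x^4 .
\]
The power series of $2^x$ gives
\[
2^x\le1+x\ln2+(1-\ln2)x^2\le1+0.7x+0.3x^2=y^2+2.7xy+2x^2 .
\]
Subtracting the product of these bounds from $1=(x+y)^6$, we obtain
\begin{align*}
1-2^x\Phi_k(x)\ge{}&0.014y^6-0.0722xy^5+0.071x^2y^4\\
&+1.055x^3y^3+1.6x^4y^2+0.65x^5y .
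\end{align*}
The inequality of the means, applied to $x^3,(y/6)^3,(y/6)^3$, shows that $x^3y^3\ge xy^5/12-y^6/108$. So the right-hand side is at least
\[
0.004y^6+0.011xy^5+0.071x^2y^4+0.055x^3y^3+1.6x^4y^2+0.65x^5y .
\]
This dominates $y(x+y)^5/500$ term by term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Consider the term $t=n-d$ in the upper bound of Lemma \ref{sandwich}. By \eqref{phi} and Lemma \ref{four}, it is $O(e^{-d/500})$ uniformly in $n$ and $d$. Now fix $d$. With probability $1-O(n^{-2})$, the last $d+k$ cells of a random list carry at most one label. As $\alpha_0=\alpha_1=1/2$, this gives $\varphi_{n-d-k}=1/2+O(n^{-2})$, and the term tends to $2^{-d}$. By dominated convergence,
\[
\limsup_{n\to\infty}\E D\le\sum_{d\ge1}2^{-d}=1 .
\]

On the other hand, a consistent system has $D\ge|S|-1$. By Proposition \ref{consistent}, every $\cX$ satisfies $D(\cX)\ge1-q(\cX)$, and $q(\cX)=o(1)$ uniformly. Hence $\E D\to1$. The nonnegative variable $D(\cX)-1+q(\cX)$ has mean $o(1)$, and Markov's inequality gives the last assertion.
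\end{proof}

\textbf{Remark 3.} The upper bound of Lemma \ref{sandwich} decreases with $m$. So for $k\le4$ and any $m\ge n$ we have $\E D\le1+o(1)$, and the expected time is $O(m)$.

\section{Average length of refutations for $k\ge5$}

In this section $k\ge5$, $m=n$, and
\[
s=\left\lfloor\frac n{400k}\right\rfloor,\qquad r=\left\lfloor\frac n{200}\right\rfloor,\qquad w=\left\lfloor2\cdot10^{-5}n\right\rfloor .
\]
We take $n$ so large that $s\ge1$ and $w\ge2k$.

The plan is as follows. For almost every $\cX$, every $s$ equations have a common solution with probability at least $\exp(-(4\cdot10^{-8}+o(1))n)$. Such systems are typically inconsistent, and a restriction argument gains the factor $e^{rw/(2n)}=\exp((5\cdot10^{-8}+o(1))n)$ in the length of their refutations. Both steps rest on counting one kind of subsystem, which we call a core.

\subsection{Preliminaries}

We identify a literal with the statement $x=b$ that makes it true. For a set $\tau$ of literals, let $\mu(\tau)$ be the least size of a set of equations having no solution that satisfies all literals of $\tau$. Put $\mu(\tau)=\infty$ if there is no such set. If $\tau$ contains two opposite literals, then $\mu(\tau)=0$. Adding literals cannot increase $\mu$, and for every literal $\ell$,
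\begin{equation}
\mu(\tau)\le\mu(\tau\cup\{\ell\})+\mu(\tau\cup\{\bar\ell\}). \label{sub}
\end{equation}

Let $J\subseteq X_i$. An assignment to $J$ is \emph{blocked} by equation $i$ if it does not extend to a root of $f_i$. A \emph{pattern} for equation $i$ is an assignment $u$ to a set $J\subseteq X_i$, regarded as a set of literals. It is \emph{supported} if some assignment to $J$ is blocked and, for each $x\in J$, some blocked assignment to $J$ agrees with $u$ at $x$.

A \emph{core} of size $j\ge1$ is a set of $j$ equations with a supported pattern for each of them. A literal is \emph{pure} in the core if it occurs in one of the patterns and its negation occurs in none. A core without pure literals is \emph{closed}.

\begin{lemma}\label{core}
Let $A\ne\emptyset$ be a minimal set of equations having no solution that satisfies $\tau$. Then $A$ carries a core all of whose pure literals belong to $\tau$.
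\end{lemma}

\begin{proof}
For $i\in A$, let $J_i$ consist of the variables of $X_i$ that occur in $\tau$ or in another equation of $A$. Every vector satisfying $\tau$ has a blocked restriction to some $J_i$. Otherwise we could change it on the disjoint sets $X_i\setminus J_i$ and obtain a solution of $A$ satisfying $\tau$.

By minimality, $A\setminus\{i\}$ has a solution satisfying $\tau$. Its restriction to $J_i$ must be blocked by equation $i$. For $x\in J_i$, let $B_i(x)$ be the set of values of $x$ in the assignments to $J_i$ blocked by equation $i$. Thus $B_i(x)\neq\emptyset$, and any choice of values $u_i(x)\in B_i(x)$ gives supported patterns $u_i$.

If $x$ occurs in $\tau$, its value in $\tau$ lies in each $B_i(x)$, and we choose that value. Any other $x\in\bigcup_iJ_i$ lies in at least two of the sets $J_i$. Suppose that all the sets $B_i(x)$ equal the same singleton $\{b\}$. Take a solution, satisfying $\tau$, of the equations of $A$ that do not contain $x$, and set $x=b+1$. None of the restrictions of this vector is blocked, a contradiction. Hence the values $u_i(x)$ can be chosen not all equal, and then neither literal of $x$ is pure.
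\end{proof}

Let $\pi_d$ be the probability that a given pattern with $d$ literals is supported, and put $p_d=2^{-2^{k-d}}$.

\begin{lemma}\label{pi}
We have $\pi_0=p_0$, $\pi_1=p_1$, $\pi_2\le p_2+p_2^2$ and $\pi_3\le p_3+6p_3^2+p_3^3$. For all $d\ge1$ we have $\pi_d\le\min(1,2^{d-1}p_d)$.
\end{lemma}

\begin{proof}
The $2^d$ assignments to $J$ are blocked independently, each with probability $p_d$. Identify each of them with the subset of $J$ on which it agrees with the pattern. For $d\ge1$, the pattern is supported exactly when the blocked subsets cover $J$. A $2$-set has one minimal cover with one member and one with two members. A $3$-set has $1$, $6$ and $1$ minimal covers with one, two and three members. Finally, a given point of $J$ lies in $2^{d-1}$ subsets.
\end{proof}

\subsection{A greedy restriction}

Let $\ell_1,\ldots,\ell_r$ be independent uniformly random literals, independent of the system, and put $\Lambda=\{\ell_1,\ldots,\ell_r\}$. We say that $\Lambda$ is \emph{separating} if no set $\tau$ with $|\tau\setminus\Lambda|\le w$ satisfies $s<\mu(\tau)\le2s$.

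\begin{lemma}\label{restriction}
Fix an inconsistent system with $\mu(\emptyset)>s$. Then
\[
R\ge e^{rw/(2n)}\,\Prob(\Lambda\text{ is separating}).
\]
\end{lemma}

\begin{proof}
Put $\sigma_0=\emptyset$. Call a literal $\ell$ \emph{live} at time $t$ if $\mu(\sigma_t\cup\{\ell\})>s$. Let $\sigma_{t+1}=\sigma_t\cup\{\ell_{t+1}\}$ if $\ell_{t+1}$ is live at time $t$, and $\sigma_{t+1}=\sigma_t$ otherwise. The set of live literals can only shrink. The final set $\sigma=\sigma_r$ satisfies $\sigma\subseteq\Lambda$ and $\mu(\sigma)>s$.

For a clause $C$, let $C^\circ$ be the set of its literals that are live at time $r$. Call $C$ \emph{wide} if $C\cap\sigma=\emptyset$ and $|C^\circ|\ge w$. If $C$ is wide, then at each time $t<r$ it has at least $w$ live literals, and $\ell_{t+1}$ misses all of them. So a fixed clause is wide with probability at most $(1-w/(2n))^r\le e^{-rw/(2n)}$. It therefore suffices to show that, when $\Lambda$ is separating, every refutation contains a wide clause.

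Suppose that $\Lambda$ is separating and that a refutation has no wide clause. For a set $E$ of literals write $\overline E$ for the set of their negations. We prove by induction along the refutation that each of its clauses satisfies
\begin{equation}
\mu(\sigma\cup\overline{C^\circ})\le s. \label{induction}
\end{equation}
If $C$ contains a literal of $\sigma$, that literal is live, and the left-hand side is $0$. Otherwise $|C^\circ|<w$, and there are two cases.

Let $C$ be an axiom. Then $\mu(\sigma\cup\overline C)\le1\le s$ and $|C|\le w$. We remove the literals of $C\setminus C^\circ$ one at a time. Suppose that $E\subseteq C$ satisfies $\mu(\sigma\cup\overline E)\le s$ and that $\ell\in E$ is not live at time $r$. By \eqref{sub},
\[
\mu(\sigma\cup\overline{E\setminus\{\ell\}})\le\mu(\sigma\cup\overline E)+\mu(\sigma\cup\{\ell\})\le2s .
\]
Since $\Lambda$ is separating, the left-hand side is at most $s$. Repeating this step gives \eqref{induction}.

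Let $C$ be the resolvent of $C_1\ni\ell$ and $C_2\ni\bar\ell$. Then $C_1^\circ\subseteq C^\circ\cup\{\ell\}$ and $C_2^\circ\subseteq C^\circ\cup\{\bar\ell\}$. By \eqref{sub} and the induction hypothesis, $\mu(\sigma\cup\overline{C^\circ})\le2s$. Again \eqref{induction} follows because $\Lambda$ is separating.

For the empty clause, \eqref{induction} says $\mu(\sigma)\le s$, a contradiction.
\end{proof}

\subsection{Probability of local consistency}

Fix $\cX$. Let $\beta=\beta(\cX)$ be the probability, over the polynomials and $\Lambda$, that some core of size in $(s,2s]$ has at most $w$ pure literals outside $\Lambda$. By Lemma \ref{core},
\begin{equation}
\Prob(\Lambda\text{ is not separating})\le\beta. \label{separating}
\end{equation}
Let $Z_j$ be the expected number of closed cores of size $j$, and put
\[
Z=Z(\cX)=\sum_{j=1}^s2^jZ_j .
\]

\begin{lemma}\label{local}
For every fixed $\cX$ we have $\Prob(\mu(\emptyset)>s)\ge\dfrac{1-\beta}{1+Z}-\beta$.
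\end{lemma}

\begin{proof}
Call a core \emph{bad} if its size lies in $(s,2s]$ and it has at most $k$ pure literals. A bad core exists with probability at most $\beta$. For a set $K$ of equations, let $G_K$ be the event that every set of at most $s$ equations outside $K$ is consistent. Put $g(K)=\Prob(G_K)$. We need a lower bound on $g(\emptyset)$.

Let $i\in K$, and fix the polynomials outside $K$. Suppose that $G_K$ holds and that there is no bad core outside $K$. Let $\mu'$ be the function $\mu$ of the subsystem outside $K$, so that $\mu'(\emptyset)>s$. By Lemma \ref{core}, if $|\tau|\le k$ and $\mu'(\tau)>s$, then $\mu'(\tau)>2s$. By \eqref{sub}, we can therefore assign the variables of $X_i$ one after another while keeping $\mu'>s$. The resulting assignment does not depend on $f_i$, so it is a root of $f_i$ with probability $1/2$. In that case $G_{K\setminus\{i\}}$ holds. Thus $g(K\setminus\{i\})\ge(g(K)-\beta)/2$, that is, $g(K)+\beta\le2(g(K\setminus\{i\})+\beta)$. By induction,
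\begin{equation}
g(K)\le2^{|K|}(g(\emptyset)+\beta). \label{insert}
\end{equation}

Now start from the whole system and, as long as possible, remove a minimal inconsistent set of at most $s$ remaining equations. By Lemma \ref{core}, each removed set carries a closed core, and so does a disjoint union of such sets. The union grows by at most $s$ equations at a time. If there is no bad core, its size never exceeds $s$. Hence, with probability at least $1-\beta$, there is a set $K$ of at most $s$ equations such that $G_K$ holds and $K$ is empty or carries a closed core. For a given $K$ these two events are independent. Summing over $K$ and using \eqref{insert}, we get $1-\beta\le(1+Z)(g(\emptyset)+\beta)$.
\end{proof}

\subsection{The expected number of cores}

In this subsection $\cX$ is random again. With the convention $0^0=1$, define
\[
c_d=\frac{ek}2\binom kd\pi_d\left(\frac{4d}{ek}\right)^{d/2},\qquad \Theta(z)=\sum_{d=0}^kc_dz^{d-2},
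\]
and
\[
h(z)=\frac{2z^2}k\ln\Theta(z)+1.04z^3 .
\]

\begin{lemma}\label{count}
Let $1\le j\le2s$ and $z=\sqrt{kj/(2n)}$, so that $z\le0.05$.
\begin{enumerate}
\item[(a)] The expected number of closed cores of size $j$ is $O(n)\,e^{nh(z)}$.
\item[(b)] Let $\Lambda$ be a fixed set of at most $r$ literals. The expected number of cores of size $j$ with at most $w$ pure literals outside $\Lambda$ is
\[
O(n)\exp\big(n(h(z)+0.0059z+1.6\cdot10^{-4})\big).
\]
\end{enumerate}
The implied constants do not depend on $j$ or $\Lambda$.
\end{lemma}

\begin{proof}
We start with (b). Use slots as in Section \ref{tree}. Choose $j$ equations, and in the $i$-th of them choose $d_i$ slots and a value for each. Put $L=\sum d_i\le kj$. The patterns are supported with probability $\prod\pi_{d_i}$, independently of the variables in the slots. Any filling of the slots of these equations is at most
\[
\left(\frac{n^k}{n(n-1)\cdots(n-k+1)}\right)^j=O(1)
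\]
times as likely as it would be if the slots were filled independently. So the expectation is at most
\begin{equation}
O(1)\binom nj\sum_{d_1,\ldots,d_j}Q_L\prod_{i=1}^j\binom k{d_i}2^{d_i}\pi_{d_i}, \label{first}
\end{equation}
where $Q_L$ is the probability that, among $L$ independent uniform literals, at most $w$ distinct literals are pure and outside $\Lambda$.

Let $\theta=e^{-8}$. Give a literal $\ell$ the weight $\theta_\ell=1$ if $\ell\in\Lambda$, and $\theta_\ell=\theta$ otherwise. By the multinomial formula, the expected product of the weights of the pure literals is $L!/(2n)^L$ times the coefficient of $\zeta^L$ in
\[
\prod_{x\in X}\Big(1+(\theta_x+\theta_{\bar x})(e^\zeta-1)+(e^\zeta-1)^2\Big).
\]
All coefficients of this series are nonnegative. Hence, for every $\zeta>0$,
\[
Q_L\le\theta^{-w}\frac{L!}{(2n\zeta)^L}\exp\Big(n(e^\zeta-1)^2+(r+2\theta n)(e^\zeta-1)\Big).
\]
For $L\ge1$ take $\zeta=\sqrt{L/(2n)}\le z$. For $0\le\zeta\le0.05$ we have $e^\zeta-1\le1.026\zeta$ and $(e^\zeta-1)^2\le\zeta^2+1.04\zeta^3$. Also $1.026(0.005+2e^{-8})<0.0059$ and $L!=O(n)(L/e)^L$. Therefore
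\begin{equation}
Q_L\le O(n)\left(\frac L{2en}\right)^{L/2}\exp\big(n(1.04z^3+0.0059z+1.6\cdot10^{-4})\big), \label{Q}
\end{equation}
which is trivially true for $L=0$ as well.

By the convexity of $x\ln x$,
\[
\left(\frac L{2en}\right)^{L/2}\le\prod_{i=1}^j\left(\frac{jd_i}{2en}\right)^{d_i/2}=\prod_{i=1}^j\left(\frac{d_iz^2}{ek}\right)^{d_i/2}.
\]
The sum in \eqref{first} now factors. Together with $\binom nj\le(ek/(2z^2))^j$, it contributes $\Theta(z)^j$. Since $j=2z^2n/k$, this proves (b).

For (a), give every literal the weight $0$. The expected product of weights is then the probability that there is no pure literal. We obtain \eqref{Q} without the last two terms in the exponent, and the rest is unchanged.
\end{proof}

Put $\varepsilon_5=4\cdot10^{-8}$, and $\varepsilon_k=2^{-2^{k-1}}$ for $k\ge6$.

\begin{lemma}\label{numbers}
For every $k\ge5$,
\begin{enumerate}
\item[(a)] $h(z)+\frac{2z^2}k\ln2\le\varepsilon_k$ for $0<z\le0.0354$;
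\item[(b)] $h(z)+0.0059z+1.6\cdot10^{-4}\le-2\cdot10^{-5}$ for $0.0353\le z\le0.05$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (b) it is enough to show that
\begin{equation}
h(z)\le-0.63z^2+8.8z^3\qquad(0.0353\le z\le0.05). \label{cubic}
\end{equation}
Indeed, $-0.63z^2+8.8z^3+0.0059z+1.6\cdot10^{-4}$ is convex on this interval and is at most $-2\cdot10^{-5}$ at both ends. We shall use the tangent inequality
\begin{equation}
\ln y\le\ln y_0-1+y/y_0\qquad(y,y_0>0). \label{tangent}
\end{equation}

\textit{Case $k=5$.} Lemma \ref{pi} gives
\[
\Theta(z)\le\frac{1.6\cdot10^{-9}}{z^2}+\frac{2.82\cdot10^{-4}}z+0.157+4.87z+47.2z^2+18z^3 .
\]
The function $\Theta$ is convex for $z>0$, and
\begin{align*}
\Theta(0.001)&<0.446,& \Theta(0.0353)&<0.397,\\
\Theta(0.0354)&<0.398,& \Theta(0.05)&<0.527 .
\end{align*}
Hence $\Theta(z)\le0.083+8.9z$ on $[0.0353,0.05]$. By \eqref{tangent} with $y_0=0.46$, we get $\ln\Theta(z)\le-1.59+19.4z$ there, and \eqref{cubic} follows.

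The left-hand side of (a) equals $0.4z^2\ln(2\Theta(z))+1.04z^3$. On $[0.001,0.0354]$ we have $2\Theta(z)\le0.9$, so it is at most $(-0.042+0.037)z^2<0$. For $z\le0.001$, the terms of $\Theta$ with $d\ge2$ add up to less than $0.162$. Then \eqref{tangent} with $y=2\Theta(z)$ and $y_0=1.5$ bounds the left-hand side of (a) by
\[
9\cdot10^{-10}+1.51\cdot10^{-4}z-0.15z^2\le9\cdot10^{-10}+\frac{(1.51\cdot10^{-4})^2}{0.6}<4\cdot10^{-8}.
\]

\textit{Case $k\ge6$.} Let $M=\sum_{d\ge2}c_d(0.05)^{d-2}$. We claim that $M\le e^{-k/5}$. For $k=6$, Lemma \ref{pi} bounds $c_2,\ldots,c_6$ by $0.001$, $0.42$, $59$, $82$, $26$, respectively. So $M<0.2<e^{-6/5}$.

Let $k\ge7$. Since $2^u\ge4u-4$ for all integers $u\ge0$, Lemma \ref{pi} gives $\pi_d\le8\cdot2^d\,16^{d-k}$. Using also $d\le k$, we obtain
\[
M\le1600ek\left(\frac1{16}+\frac{0.2}{\sqrt e}\right)^k\le4350k\,(0.184)^k\le e^{-k/5}.
\]
The last inequality holds because $4350k\,(0.184e^{1/5})^k$ is below $0.9$ for $k=7$ and decreases afterwards.

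Thus $\Theta(z)\le e^{-k/5}+c_0z^{-2}+c_1z^{-1}$ for $z\le0.05$. Here $2c_0/k=ep_0$ and $2c_1/k=2\sqrt{ekp_0}$, with $p_0=2^{-2^k}=\varepsilon_k^2$. By \eqref{tangent} with $y_0=e^{-k/5}$,
\begin{align*}
h(z)&\le-0.4z^2+0.052z^2+e^{k/5}\big(ep_0+2z\sqrt{ekp_0}\big)\\
&\le-0.338z^2+300ke^{2k/5}p_0\ \le\ -0.338z^2+\varepsilon_k .
\end{align*}
In the second step we used $2zv\le z^2/100+100v^2$. As $(2/k)\ln2<0.24$, this proves (a). For $z\ge0.0353$ it gives $h(z)\le-0.32z^2$, which implies \eqref{cubic}.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{main}(b)]
In Lemma \ref{count}, the sizes $j\le s$ correspond to $z\le1/\sqrt{800}<0.0354$. The sizes $s<j\le2s$ correspond to $0.0353<z\le0.05$. Averaging over $\cX$ and applying Lemmas \ref{count} and \ref{numbers}, we get
\[
\E\,Z(\cX)=O(n^2)\,e^{\varepsilon_kn},\qquad \E\,\beta(\cX)=O(n^2)\,e^{-2\cdot10^{-5}n}.
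\]
By Markov's inequality and Proposition \ref{consistent}, almost every $\cX$ satisfies
\[
1+Z\le n^3e^{\varepsilon_kn},\qquad \beta\le e^{-10^{-5}n},\qquad q(\cX)\le ne^{-\delta_kn}.
\]
Fix such a hypergraph. Note that $\varepsilon_k\le4\cdot10^{-8}$ and $\varepsilon_k<\delta_k$. Indeed, $\delta_5>6\cdot10^{-7}$, and $2^{2^{k-1}}>3k^2e^{2k}$ for $k\ge6$.

Let $\mathcal H$ be the event that the system is inconsistent, that $\mu(\emptyset)>s$, and that $\Lambda$ is separating. By Lemma \ref{local} and \eqref{separating}, for large $n$,
\[
\Prob(\mathcal H)\ge\frac{1-\beta}{1+Z}-2\beta-q(\cX)\ge\frac{e^{-\varepsilon_kn}}{2n^3}.
\]
Finally, we average Lemma \ref{restriction} over the polynomials. This gives
\[
R(\cX)\ge e^{rw/(2n)}\,\Prob(\mathcal H)\ge\exp\big((5\cdot10^{-8}-4\cdot10^{-8}-o(1))n\big).
\]
Since $\ln2<1$, the right-hand side exceeds $2^{10^{-8}n}$ for large $n$.
\end{proof}

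\end{document}
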